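# Bayes Estimation under Convex Restrictions on a Covariance Matrix and Minimaxity in Unbalanced Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a normal mean lies in a convex set, Hartigan's theorem bounds the risk of the uniform-prior Bayes estimator by the dimension. We prove a counterpart for the covariance matrix. Let $y\sim\mathcal N(\mu,\Sigma)$, where $\mu$ and $\Sigma$ lie in convex sets of dimensions $q$ and $d$. Consider estimation of $\Sigma^{-1}(y-\mu)$ under the invariant quadratic loss, which extends the relative savings loss of Efron and Morris. Whenever the posterior mean under the uniform prior exists, its risk is at most $q+2d$.

In a normal mixed model whose variance components each have at least three sequential degrees of freedom, we show that $q+2d$ is the minimax risk for this loss. The posterior mean is then exactly minimax, however unbalanced the design. If the error covariance is known, the same number bounds the excess standardized mean squared error of the hierarchical Bayes predictor.

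Stein's loss behaves differently. For a $p\times p$ Wishart matrix with $n\ge p$ degrees of freedom, truncating the Jeffreys prior to eigenvalue bounds gives an estimator at least as good as the sample covariance matrix within those bounds. However, for every $n\ge p\ge2$ there is a convex restriction under which the truncated Haar prior of the triangular group fails to dominate the James–Stein estimator.

*AMS 2020 subject classifications:* Primary 62C20; secondary 62C10, 62F30, 62J10.

*Key words and phrases:* Hartigan's theorem, least favorable prior, linear mixed model, minimax estimation, restricted parameter space, Stein loss.

## 1 Introduction

A restriction on a parameter raises two questions in decision theory. One is whether the usual estimator remains minimax. The other is whether the Bayes estimator obtained by truncating a noninformative prior does at least as well.

For a normal mean, the second question has a general answer. Katz (1961) treated a half-line. Hartigan (2004) proved that the uniform prior on any convex set gives an estimator whose quadratic risk on that set is no larger than that of the observation. Combined with a least favorable sequence of priors, this gives a minimax generalized Bayes estimator on a polyhedral cone (Tsukuma and Kubokawa (2008)). For a single restricted scale parameter, see Kubokawa (2004) and Marchand and Strawderman (2005).

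For a covariance matrix, the first question was studied by Tsukuma and Kubokawa (2012). They built least favorable sequences by truncating a Haar measure of the triangular group, and showed that the estimator of James and Stein (1961) stays minimax under several restrictions. Related results are in Marchand and Strawderman (2012). On the second question, the closest work known to us is Tsukuma (2014). He used the divergence theorem to show that a flat-prior posterior mean dominates the unbiased estimator under a quadratic loss when the precision matrix is bounded in the Löwner order. We know of no result for a general convex restriction.

Convex restrictions include variance components models, Toeplitz and banded structures, correlation matrices and ordered variances. Most of them have no transitive group, and exact risk calculations are rarely available. In balanced models, Efron and Morris (1973, 1976) computed exactly what a predictor loses by estimating the covariance structure. In general unbalanced models, this cost is usually assessed by the asymptotic approximations of Kackar and Harville (1984) and Prasad and Rao (1990). The uniform prior on a variance component is a common choice in these models; see Morris and Lysy (2012).

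We prove a finite-sample bound for every convex restriction on which the uniform-prior posterior mean exists. In the loss (2.1) below, each mean parameter costs at most one and each covariance parameter at most two. The bound involves no condition number and no large-sample approximation.

Section 2 proves this bound, which contains Hartigan's theorem, and applies it to prediction. Section 3 constructs a least favorable sequence for variance components models with at least three sequential degrees of freedom per component. It follows that the posterior mean is exactly minimax for the loss (2.1), although these models need not be invariant. Section 4 treats a Wishart matrix, first under quadratic losses and then under Stein's loss. For Stein's loss we prove a positive result for eigenvalue bounds, and we show that the direct analogue of Hartigan's theorem for the truncated Haar prior is false. Section 5 gives concluding remarks, and two proofs are deferred to the appendix.

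## 2 A General Risk Bound under Convex Restrictions

Let $y\sim\mathcal N_N(\mu,\Sigma)$, with density $\phi(y;\mu,\Sigma)$. We estimate

$$s=\Sigma^{-1}(y-\mu)$$

by $\delta=\delta(y)$ under the loss

$$L=(\delta-s)^t\,\Sigma\,(\delta-s).\tag{2.1}$$

The vector $s$ determines the best predictors in a mixed model. The loss is invariant under $y\to Ay+b$ and $\delta\to A^{-t}\delta$ for nonsingular $A$. We assume the following conditions.

**(A1)** $\mu\in\mathcal M$ and $\Sigma\in\mathcal C$, where $\mathcal M\subset\mathbb R^N$ is convex and $\mathcal C$ is a convex set of positive definite matrices. Their affine hulls have dimensions $q$ and $d$.

Write $\mathrm d\mu$ and $\mathrm d\Sigma$ for the Lebesgue measures on these affine hulls, with a point mass in dimension zero.

**(A2)** For almost every $y$, $\int_{\mathcal M\times\mathcal C}(1+\|s\|)\phi(y;\mu,\Sigma)\,\mathrm d\mu\,\mathrm d\Sigma<\infty$.

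Condition (A2) holds for compact sets. It requires only the existence of the posterior mean

$$\delta^U(y)=\frac{\int_{\mathcal M\times\mathcal C}\Sigma^{-1}(y-\mu)\,\phi(y;\mu,\Sigma)\,\mathrm d\mu\,\mathrm d\Sigma}{\int_{\mathcal M\times\mathcal C}\phi(y;\mu,\Sigma)\,\mathrm d\mu\,\mathrm d\Sigma}.$$

**Theorem 2.1** *Under (A1) and (A2), the risk of $\delta^U$ relative to (2.1) is at most $q+2d$ at every point of $\mathcal M\times\mathcal C$. The inequality is strict if both sets are compact and $q+2d>0$.*

**Proof.** Affine maps preserve convexity and carry uniform priors to uniform priors. We may therefore take the true value to be $(0,I)$.

Suppose first that both sets are compact. Put

$$h(y)=\int_{\mathcal M\times\mathcal C}\frac{\phi(y;\mu,\Sigma)}{\phi(y;0,I)}\,\mathrm d\mu\,\mathrm d\Sigma,\qquad u=\log h.$$

Then $\nabla u=y-\delta^U$, so the loss equals $\|\nabla u\|^2$. Let $\mathcal L=\Delta-y^t\nabla$ be the Ornstein–Uhlenbeck operator. Lemma 2.1 below gives

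$$\mathcal Lu+\|\nabla u\|^2=\mathcal Lh/h\le q+2d,\tag{2.2}$$

with strict inequality if $q+2d>0$. By compactness, the first two derivatives of $u$ grow at most quadratically. Gaussian integration by parts gives $E[\mathcal Lu]=0$, which proves the compact case.

In general, choose increasing compact convex subsets of $\mathcal M$ and $\mathcal C$, of dimensions $q$ and $d$, which contain the true value and exhaust the relative interiors. By (A2), the corresponding posterior means converge to $\delta^U$ almost everywhere. Fatou's lemma completes the proof. ∎

**Lemma 2.1** *Assume (A1), with compact sets such that $(0,I)\in\mathcal M\times\mathcal C$. Let $\kappa=q+2d$. Then $\mathcal Lh\le\kappa h$, strictly if $\kappa>0$.*

**Proof.** For $t\ge0$, define

$$T_t(\mu,\Sigma)=\big(e^{-t}\mu,\ I+e^{-2t}(\Sigma-I)\big).$$

Write $f=\phi(y;\mu,\Sigma)$ and $f_0=\phi(y;0,I)$. The gradients of $f$ in $\mu$ and $\Sigma$ are $-\nabla f$ and $\frac12\nabla^2f$, respectively. Hence

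$$\frac{\partial}{\partial t}\phi(y;T_t(\mu,\Sigma))\Big|_{t=0}=\mu^t\nabla f-\operatorname{tr}(\Sigma\nabla^2f)+\Delta f.$$

Taking the divergence of $\Sigma\nabla f=-(y-\mu)f$ shows that the right-hand side is

$$\Delta f+\operatorname{div}(yf)=f_0\,\mathcal L(f/f_0).$$

Thus $h_t(y)=f_0^{-1}\int\phi(y;T_t(\mu,\Sigma))\,\mathrm d\mu\,\mathrm d\Sigma$ has derivative $\mathcal Lh(y)$ at $t=0$.

By convexity, $T_t$ maps $\mathcal M\times\mathcal C$ into itself. Its Jacobian is $e^{-\kappa t}$, so its image omits a fraction $1-e^{-\kappa t}$ of the volume. For fixed $y$, the ratio $f/f_0$ has a positive minimum over the parameter set. A change of variables therefore gives

$$h_t(y)\le e^{\kappa t}\{h(y)-c(y)(1-e^{-\kappa t})\}$$

for some $c(y)>0$. The two sides agree at $t=0$. Comparing right derivatives yields $\mathcal Lh\le\kappa h-\kappa c$. ∎

If $d=0$ and $\delta=\Sigma^{-1}(y-\hat\mu)$, the loss is $(\hat\mu-\mu)^t\Sigma^{-1}(\hat\mu-\mu)$, and Theorem 2.1 is Hartigan's theorem. The idea of using a vector field directed toward the true value is his. The additional observation is that the Ornstein–Uhlenbeck flow also moves covariance matrices along straight lines, at twice the rate of the means.

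We next interpret the theorem as a statement about prediction. Let $y=\zeta+e$, where $\zeta\sim\mathcal N(\mu,\Psi)$ and $e\sim\mathcal N(0,R)$ are independent, and $R$ is known and positive definite. Then $\Sigma=\Psi+R$. If the parameters were known, the best predictor of $\zeta$ would be $\zeta^*=y-Rs$. The hierarchical Bayes predictor for the uniform prior on $(\mu,\Psi)$ is $\zeta^U=y-R\delta^U$.

For $\hat\zeta=y-R\delta$ and $\|x\|_Q^2=x^tQx$, conditioning on $y$ gives

$$E\|\hat\zeta-\zeta\|_Q^2-E\|\zeta^*-\zeta\|_Q^2=E[(\delta-s)^tRQR(\delta-s)].\tag{2.3}$$

The loss (2.1) corresponds to $Q=R^{-1}\Sigma R^{-1}$, the inverse covariance matrix of the ideal correction $y-\zeta^*$. If $R$ and $\Psi$ are multiples of $I$, its risk is $N$ times the relative savings loss of Efron and Morris (1973). Taking instead $Q=R^{-1}$ and using $R\preceq\Sigma$, we obtain a bound in ordinary squared error.

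**Corollary 2.1** *In this prediction model, assume (A1) and (A2). Then, at every parameter value,*

$$E\|\zeta^U-\zeta\|^2_{R^{-1}}\le E\|\zeta^*-\zeta\|^2_{R^{-1}}+q+2d.$$

## 3 Minimaxity in Variance Components Models

### 3.1 A least favorable sequence of prior distributions

Let $\mathcal M$ be a linear subspace of dimension $q$, spanned by the fixed effects. Let $\mathcal C$ consist of the positive definite matrices of the form

$$\Sigma(\theta)=\theta_1B_1+\cdots+\theta_dB_d+R,\qquad\theta_k\ge0.\tag{3.1}$$

Here $B_1,\dots,B_d,R$ are known positive semidefinite matrices with a nonsingular sum. They need not commute. An unknown error variance is included by taking $B_d=I$ and $R=0$.

Let $H_k$ be the sum of the column spaces of $B_1,\dots,B_k$, with $H_0=\{0\}$ and $H_{d+1}=\mathbb R^N$. The degrees of freedom in the sequential analysis of variance are

$$n_k=\dim(\mathcal M+H_k)-\dim(\mathcal M+H_{k-1}),\qquad k=1,\dots,d+1.$$

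The components may be ordered in any way that satisfies the following condition.

**(B)** $n_k\ge3$ for $k=1,\dots,d$.

Under (B), the $B_k$ are linearly independent, so the uniform prior on $\mathcal C$ is $\mathrm d\theta_1\cdots\mathrm d\theta_d$.

**Theorem 3.1** *In the model (3.1), assume (B). Then $\delta^U$ exists and is minimax relative to (2.1). The minimax risk is $q+2d$.*

**Proof.** Condition (A2) is verified in Appendix A.1. By Theorem 2.1, it suffices to find proper priors whose Bayes risks tend to $q+2d$. We use truncated Haar priors, as in Tsukuma and Kubokawa (2012), and transport them by linear maps, as in Marchand and Strawderman (2012). Here the model becomes invariant only in the limit.

We first choose coordinates. Let $E_k$ be a complement of $\mathcal M\cap H_{k-1}$ in $\mathcal M\cap H_k$. Extend it to a complement $F_k$ of $H_{k-1}$ in $H_k$. Then

$$\mathbb R^N=\bigoplus_{k=1}^{d+1}F_k,\qquad\mathcal M=\bigoplus_{k=1}^{d+1}E_k,\qquad\dim F_k-\dim E_k=n_k.$$

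Put $B_{d+1}=R$. In coordinates adapted to the $F_k$, the matrix $B_k$ vanishes outside the first $k$ block rows and columns, and its $(k,k)$ block is nonsingular. By a linear map within each block, we can make that block the identity and make $E_k$ a coordinate subspace. Let $P$ be the coordinate projection onto $\mathcal M$.

Let $G_t$ multiply block $k$ by $t^{-(d+1-k)/2}$. It maps $\mathcal M$ onto itself. Define a prior $\pi_{t,\tau,K}$ by

$$\theta_k=t^{d+1-k}\eta_k,\qquad\log\eta_k\sim\text{Uniform}[-K,K],\qquad G_t\mu\sim\mathcal N(0,\tau P),\tag{3.2}$$

where $\eta_1,\dots,\eta_d,\mu$ are independent. By invariance, we can compute its Bayes risk from $x=G_ty$.

The covariance matrix of $x$ is $\Sigma_t(\eta)=G_t\Sigma(\theta)G_t$. The $(i,j)$ block of $B_k$ enters it with the factor $t^{(i+j)/2-k}$. Hence, uniformly on the support of $\eta$,

$$\Sigma_t(\eta)\to D(\eta)=\operatorname{diag}(\eta_1I,\dots,\eta_dI,I)\qquad(t\to\infty).$$

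Put $r=x-G_t\mu$. The loss is $\delta^t\Sigma_t\delta-2\delta^tr+r^t\Sigma_t^{-1}r$. Minimizing its posterior expectation shows that the Bayes risk is $N-J$, where

$$J=E[\bar r^{\,t}\bar\Sigma^{-1}\bar r],\qquad\bar r=E[r\mid x],\quad\bar\Sigma=E[\Sigma_t\mid x].\tag{3.3}$$

We let $t$, $\tau$ and $K$ tend to infinity, in this order.

*The limit in $t$.* Given $\eta$, we have $x\sim\mathcal N(0,\Sigma_t+\tau P)$ and $E[r\mid x,\eta]=\Sigma_t(\Sigma_t+\tau P)^{-1}x$. For large $t$, all these covariance matrices lie in a fixed compact set of positive definite matrices. Thus the integrand in (3.3) is $O(\|x\|^2)$, and the marginal density has a uniform Gaussian bound. By dominated convergence, we may replace $\Sigma_t$ by $D$.

*The limit in $\tau$.* Since $D$ is diagonal, $J$ is a sum over coordinates. For a coordinate in $\mathcal M$, we have $|\bar r_i|\le e^K|x_i|/\tau$. Its contribution is at most $e^{3K}(\tau+e^K)/\tau^2$, which tends to zero.

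Let $S_k$ be the sum of squares of the other $n_k$ coordinates in block $k$. These contribute $n_{d+1}$ for the last block, and $E[S_k/E(\eta_k\mid x)]$ for $k\le d$. The log-likelihood of the coordinates in $\mathcal M$ varies over $\eta$ by $O(\tau^{-1}+\|Px\|^2\tau^{-2})$, which tends to zero in probability. Therefore $E(\eta_k\mid x)/E(\eta_k\mid S_k)\to1$ in probability. Since $\eta_k\ge e^{-K}$, it follows that

$$J\to n_{d+1}+\sum_{k=1}^dE\Big[\frac{S_k}{E(\eta_k\mid S_k)}\Big].\tag{3.4}$$

*The limit in $K$.* Put $W=S_k/\eta_k\sim\chi^2_{n_k}$. Given $S_k$, the law of $W$ is $\chi^2_{n_k}$ restricted to $[S_ke^{-K},S_ke^K]$. The endpoints tend in probability to $0$ and $\infty$. By (B),

$$\frac{S_k}{E(\eta_k\mid S_k)}=\frac1{E(W^{-1}\mid S_k)}\to n_k-2$$

in probability. These variables are bounded by $E(W\mid S_k)$, so they are uniformly integrable and their expectations converge.

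The iterated limit of the Bayes risks is therefore

$$N-n_{d+1}-\sum_{k=1}^d(n_k-2)=q+2d.$$

A diagonal sequence of the priors (3.2) is least favorable. ∎

The constant in Corollary 2.1 is also optimal as a bound over all designs.

**Proposition 3.1** *Fix $q\ge0$, $d\ge1$ and $c<q+2d$. There is a model (3.1), satisfying (B) with $R=I$, in which every predictor has excess mean squared error greater than $c$ at some parameter value.*

**Proof.** Take $N=q+dn$. Let the $B_k$ be projections of rank $n$ whose ranges are orthogonal to each other and to $\mathcal M$. Give the $\log(1+\theta_k)$ independent uniform priors on $[0,\varepsilon]$, and let $\mu\sim\mathcal N(0,\tau P)$ independently. Since $\Sigma\preceq e^\varepsilon I$, the excess error (2.3) with $Q=I$ is at least $e^{-\varepsilon}$ times the risk for (2.1).

As in (3.4), the Bayes risk for (2.1) tends, as $\tau\to\infty$, to

$$q+d\,E\big[E(W\mid S)-1/E(W^{-1}\mid S)\big].$$

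Here $W$ given $S$ is $\chi_n^2$ restricted to $[Se^{-\varepsilon},S]$, and the expression in brackets is nonnegative. With probability tending to one as $n\to\infty$, this interval contains $[n-n^{2/3},n+n^{2/3}]$. The omitted tails are then smaller than every power of $1/n$, so the expression in brackets is $n-(n-2)+o(1)$. Choose $\varepsilon$ small, and then $n$ and $\tau$ large. ∎

### 3.2 Examples

In the model of Fay and Herriot (1979), $R$ is a known positive diagonal matrix, $d=1$ and $B_1=I$. If $N\ge q+3$, the uniform prior gives a minimax rule for (2.1), whatever the sampling variances. The minimax risk is $q+2$.

Consider next a connected two-way crossed design with a grand mean, $a$ random row effects, $b$ random column effects and an unknown error variance. The degrees of freedom are $a-1$, $b-1$ and $N-a-b+1$. If each is at least three, the minimax risk is $7$ for every pattern of cell counts.

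Finally, consider independent centered normal samples $y_1,\dots,y_d$ of sizes $n_k\ge3$, with variances $\lambda_1\ge\cdots\ge\lambda_d>0$. Let $B_k$ project onto the first $k$ samples, and put $\theta_k=\lambda_k-\lambda_{k+1}$ with $\lambda_{d+1}=0$. The uniform-prior posterior means $\hat\omega_k$ of the $1/\lambda_k$ are minimax for the loss

$$\sum_k\lambda_k\|y_k\|^2(\hat\omega_k-1/\lambda_k)^2.$$

This applies to the ordered innovation variances of Tsukuma and Kubokawa (2012, Section 4), estimated from the Cholesky diagonal when $n\ge p+2$.

## 4 Estimation of a Restricted Wishart Scale Matrix

Let the rows of the $n\times p$ matrix $X$ be independent $\mathcal N_p(0,\Sigma)$. Put $V=X^tX$ and $\Omega=\Sigma^{-1}$.

### 4.1 Quadratic losses under a general convex restriction

Let $\Sigma$ lie in a convex set $\mathcal C$ of dimension $d\ge1$. Assume that the posterior mean $\Omega^U$ of $\Omega$, under the uniform prior for $\Sigma$ on $\mathcal C$, exists almost surely. For estimators $X\hat\Omega$ of $X\Omega$, the loss (2.1) becomes

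$$L_0(\hat\Omega,\Sigma)=\operatorname{tr}[\Sigma(\hat\Omega-\Omega)V(\hat\Omega-\Omega)].$$

This is the invariant form of the loss in Efron and Morris (1976).

**Theorem 4.1** *For all $n\ge1$ and $\Sigma\in\mathcal C$, we have $E[L_0(\Omega^U,\Sigma)]\le2d$. If $n\ge p+2$, then $\Omega^U$ is at least as good on $\mathcal C$, relative to $L_0$, as the best affine equivariant estimator $(n-p-1)V^{-1}$. It is strictly better if $\mathcal C$ is compact or $d<p(p+1)/2$.*

**Proof.** Apply Theorem 2.1 with $\mathcal M=\{0\}$ and the convex set $\{I_n\otimes\Sigma:\Sigma\in\mathcal C\}$. The risk of $cV^{-1}$ is $c^2p/(n-p-1)-2cp+np$. Its minimum is $p(p+1)\ge2d$, attained at $c=n-p-1$. ∎

The pointwise inequality (2.2) also controls the usual invariant quadratic loss, which does not involve the data.

**Theorem 4.2** *Let $n\ge p+4$, and let $\ell$ be the smallest eigenvalue of a $\mathcal W_p(n,I)$ matrix. For every $\Sigma\in\mathcal C$,*

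$$\{E\operatorname{tr}(\Sigma\Omega^U-I)^2\}^{1/2}\le\{2d\,E\ell^{-1}\}^{1/2}+2\{E\ell^{-2}\}^{1/2}.$$

*If $n\to\infty$ and $p/n\to\gamma<1$, this risk is at most $\{(1-\sqrt\gamma)^{-2}+o(1)\}\,2d/n$, uniformly in $\mathcal C$ and $\Sigma\in\mathcal C$.*

**Proof.** As before, we may assume that $\Sigma=I$ and that $\mathcal C$ is compact. Multiply (2.2) by $\psi^2$, where $\psi$ is a bounded Lipschitz function of $X$, and integrate by parts. Writing $\|\cdot\|_2$ for the Gaussian $L^2$ norm, we get the Caccioppoli-type inequality

$$\|\psi\nabla u\|_2^2\le2d\|\psi\|_2^2+2\|\psi\nabla u\|_2\|\nabla\psi\|_2.$$

It follows that $\|\psi\nabla u\|_2\le\sqrt{2d}\,\|\psi\|_2+2\|\nabla\psi\|_2$.

Take $\psi=1/\max(\sqrt\ell,\varepsilon)$. Since $\sqrt\ell$ is 1-Lipschitz in $X$, we have $\|\nabla\psi\|\le1/\ell$. Also $\|\nabla u\|^2\ge\ell\operatorname{tr}(\Omega^U-I)^2$. Letting $\varepsilon\to0$ proves the first assertion.

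For the second, we use the bounds

$$\Pr(\sqrt\ell\le\sqrt n-\sqrt p-x)\le e^{-x^2/2},\qquad\Pr\Big(\ell^{-1/2}\ge\frac{e\sqrt n\,x}{n-p+1}\Big)\le x^{-(n-p+1)},$$

valid for $x\ge1$; see Davidson and Szarek (2001, Theorem II.13) and Halko, Martinsson and Tropp (2011, Proposition 10.4). The second makes $(n/\ell)^2$ uniformly integrable. The first then gives $\limsup E(n/\ell)^j\le(1-\sqrt\gamma)^{-2j}$ for $j=1,2$. ∎

When $p/n\to0$, the bound is the classical first-order risk $2d/n$ of an efficient estimator of $d$ parameters. It holds even if $d$ is much larger than $n$.

### 4.2 Stein's loss under eigenvalue bounds

For an estimator $\hat\Sigma$ of $\Sigma$, Stein's loss is

$$L_S(\hat\Sigma,\Sigma)=\operatorname{tr}\Sigma^{-1}\hat\Sigma-\log|\Sigma^{-1}\hat\Sigma|-p.$$

The Bayes estimator is $\{E(\Omega\mid V)\}^{-1}$.

**Theorem 4.3** *Let $n\ge p$ and $0\le\alpha<\beta\le\infty$. Let $\mathcal C$ be the set of positive definite matrices with all eigenvalues in $[\alpha,\beta]$. Let $\hat\Sigma^J$ be the Bayes estimator for the Jeffreys prior $|\Sigma|^{-(p+1)/2}\mathrm d\Sigma$ restricted to $\mathcal C$. Then*

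$$E[L_S(\hat\Sigma^J,\Sigma)]\le E[L_S(V/n,\Sigma)]\qquad\text{for all }\Sigma\in\mathcal C.$$

**Proof.** The posterior of $\Omega$ is a restricted Wishart distribution, with density

$$\rho(\Omega)\propto|\Omega|^{(n-p-1)/2}\exp(-\operatorname{tr}\Omega V/2).$$

By exhaustion and Fatou's lemma, we may assume $0<\alpha<\beta<\infty$.

Fix $V$ and use an orthonormal basis in which $V=\operatorname{diag}(l_1,\dots,l_p)$. The posterior is invariant under changes of sign of the basis vectors, so its mean is $\bar\Omega=\operatorname{diag}(\omega_1,\dots,\omega_p)$. Let $\Omega_0$ be the true precision matrix, and put

$$m_i=l_i\omega_i,\qquad c_{ij}=\operatorname{Var}(\Omega_{ij}\mid V),\qquad w_i=(\Omega_0)_{ii}\in[1/\beta,1/\alpha].$$

The difference of the two risks is

$$E\sum_i\Big\{\frac{w_il_i}{m_i}-1+\log\frac{m_i}n\Big\}.\tag{4.1}$$

We first bound the posterior variances. With $A=e_ie_i^t$, consider the vector field

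$$\xi(\Omega)=w_i(A\Omega+\Omega A)-2\Omega A\Omega.$$

At almost every boundary point of the posterior support, $\Omega$ has a simple eigenvalue $\lambda\in\{1/\alpha,1/\beta\}$, with unit eigenvector $v$. The outer normal is $vv^t$ in the first case and $-vv^t$ in the second. Since $v^t\xi v=2\lambda(w_i-\lambda)v_i^2$, the outward flux is nonpositive.

On symmetric matrices, the map $H\mapsto BH+HB^t$ has trace $(p+1)\operatorname{tr}B$. Hence

$$\operatorname{div}(\rho\xi)/\rho=w_i(n-l_i\Omega_{ii})-(n+p+1)\Omega_{ii}+(\Omega V\Omega)_{ii}.$$

The divergence theorem, followed by multiplication by $l_i$, gives

$$\sum_jc_{ij}l_il_j\le(n+p+1)m_i-m_i^2-w_il_i(n-m_i).\tag{4.2}$$

Next we express (4.1) as an integral, in the spirit of Kubokawa (1994). For $0<t<1$, put

$$G=\{t\bar\Omega+(1-t)nV^{-1}\}^{-1}=\operatorname{diag}(l_i/u_i),\qquad u_i=tm_i+(1-t)n.$$

The Stein–Haff identity (Haff (1979)) states that

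$$E\operatorname{tr}\Omega_0G=E[(n-p-1)\operatorname{tr}V^{-1}G+2\operatorname{div}G],$$

where $\operatorname{div}G=\sum_{i\le j}\partial G_{ij}/\partial V_{ij}$. It is Gaussian integration by parts for the field $X\{tV\bar\Omega+(1-t)nI\}^{-1}$. This field is smooth with polynomially bounded derivatives, so the identity applies.

The derivative of $\bar\Omega$ in the direction $H$ is $-\frac12E[(\Omega-\bar\Omega)\operatorname{tr}\{(\Omega-\bar\Omega)H\}\mid V]$. On symmetric matrices, the map $H\mapsto BHB^t$ has trace $\{(\operatorname{tr}B)^2+\operatorname{tr}B^2\}/2$. Therefore

$$\begin{aligned}2\operatorname{div}G&=t\sum_{i,j}\frac{c_{ij}l_il_j}{u_iu_j}+(1-t)n\Big\{\Big(\sum_i\frac1{u_i}\Big)^2+\sum_i\frac1{u_i^2}\Big\}\\&\le\sum_i\frac1{u_i^2}\Big\{t\sum_jc_{ij}l_il_j+(1-t)n(p+1)\Big\}.\end{aligned}\tag{4.3}$$

The inequality uses $2/(u_iu_j)\le u_i^{-2}+u_j^{-2}$. Inserting (4.2) and (4.3) into the Stein–Haff identity gives

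$$E\sum_i\frac{w_il_i}{u_i}\le E\sum_i\Big\{\frac n{u_i}+\frac{t(n-m_i)(m_i-w_il_i)}{u_i^2}\Big\}.$$

Since $t(n-m_i)=n-u_i$, this is equivalent to

$$E\sum_i\Big\{\frac{n(w_il_i-m_i)}{u_i^2}+\frac{m_i-n}{u_i}\Big\}\le0.\tag{4.4}$$

Now $\int_0^1nu_i^{-2}\,\mathrm dt=1/m_i$ and $\int_0^1(m_i-n)u_i^{-1}\,\mathrm dt=\log(m_i/n)$. Fubini's theorem applies because $\omega_i\in[1/\beta,1/\alpha]$ and $E|\log l_i|<\infty$. Integrating (4.4) over $t$ shows that (4.1) is nonpositive. ∎

By a change of coordinates, the theorem also covers the restrictions $\Sigma\succeq\Sigma_1$, $\Sigma\preceq\Sigma_1$ and $\alpha\Sigma_1\preceq\Sigma\preceq\beta\Sigma_1$, for any known positive definite $\Sigma_1$.

### 4.3 Failure of the truncated Haar prior under Stein's loss

Write $\Omega=\Theta^t\Theta$, where $\Theta$ is lower triangular with positive diagonal. The least favorable priors of Tsukuma and Kubokawa (2012) are truncations of

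$$\prod_{i=1}^p\theta_{ii}^{-i}\,\mathrm d\Theta\ \propto\ \prod_{k=1}^p|\Sigma_{[k]}|^{-1}\,\mathrm d\Sigma,\tag{4.5}$$

where $\Sigma_{[k]}$ is the leading $k\times k$ submatrix. Without truncation, this prior gives the James–Stein estimator, whose risk is constant and smaller than that of $V/n$ for $p\ge2$. The direct analogue of Hartigan's theorem would say that truncation to a convex set never increases the risk on that set. This is false for every $n\ge p\ge2$.

**Theorem 4.4** *Let $n\ge p\ge2$. There is a compact convex set $\mathcal C\ni I$ of positive definite matrices, with nonempty interior, such that the Bayes estimator for (4.5) restricted to $\mathcal C$ has larger Stein risk at $I$ than $V/n$. If $n\le p^2+p-2$, this risk can be made arbitrarily large.*

The proof is in Appendix A.2.

## 5 Concluding Remarks

The same number $q+2d$ bounds the risk for the loss (2.1) under (A1) and (A2), and equals the minimax risk in every mixed model satisfying (B). The relative savings loss $2/N$ found by Efron and Morris (1973) for the James–Stein estimator of a mean corresponds to the balanced case with $q=0$ and $d=1$.

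Two limitations should be stated. First, $\delta^U$ is the posterior mean, and so it is the Bayes rule for quadratic losses with a fixed weight matrix. It need not be the Bayes rule for (2.1), whose weight depends on $\Sigma$, and we make no claim of admissibility for that loss.

Second, the bound is not the minimax risk for every convex set. Let $V=TT^t$ be the Cholesky decomposition, with $n\ge p+2$. When $\Sigma=I$, the $i$th row of $T^{-1}$ has expected squared length $1/a_i$, where $a_i=(n-i)(n-i-1)/(n-1)$. The estimator $T^{-t}\operatorname{diag}(a_i)T^{-1}$ therefore has the constant $L_0$ risk

$$np-\sum_ia_i=p(p+1)\Big\{1-\frac{p-1}{3(n-1)}\Big\},$$

which is below $p(p+1)$ for $p\ge2$. Likewise, Theorem 4.3 compares $\hat\Sigma^J$ with $V/n$ and does not assert minimaxity. We have not obtained a generalized Bayes minimax estimator for Stein's loss under a Löwner bound when $p\ge2$.

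## A Appendix

### A.1 Existence of the posterior mean in Theorem 3.1

Conditions for posterior propriety in mixed models go back to Hobert and Casella (1996). We verify (A2) directly, by showing that its integral is integrable over each ball $\|y\|\le\rho$. The constants $c$ below do not depend on $(\mu,\theta)$.

We have $\Sigma(\theta)\succeq\min(1,\theta_1,\dots,\theta_d)\,\Sigma(1,\dots,1)$ and $\|s\|\le\|\Sigma^{-1}\|^{1/2}\|\Sigma^{-1/2}(y-\mu)\|$. It follows that

$$(1+\|s\|)\phi(y;\mu,\Sigma)\le c\prod_k\max(1,\theta_k^{-1/2})\,\phi(y;\mu,2\Sigma).\tag{A.1}$$

Let $\xi=\xi_1+\cdots+\xi_{d+1}$, with independent $\xi_k\sim\mathcal N(0,2\theta_kB_k)$ for $k\le d$ and $\xi_{d+1}\sim\mathcal N(0,2R)$. Let $\Pi_k$ project onto the orthogonal complement of $\mathcal M+H_{k-1}$ in $\mathcal M+H_k$. Then

$$\int_{\mathcal M}\Pr(\|\mu+\xi\|\le\rho)\,\mathrm d\mu\le c\Pr(\|\Pi_k\xi\|\le\rho\ \text{ for }k=1,\dots,d).$$

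The vector $\Pi_k\xi$ does not involve $\xi_1,\dots,\xi_{k-1}$. Moreover, $\Pi_k\xi_k$ has a density bounded by $c\theta_k^{-n_k/2}$ on the range of $\Pi_k$. Integrating successively over $\xi_1,\dots,\xi_d$ bounds the last probability by $c\prod_k\min(1,\theta_k^{-n_k/2})$.

Together with (A.1), this gives a product bound whose $k$th factor is $\theta_k^{-1/2}$ on $(0,1]$ and $\theta_k^{-n_k/2}$ on $(1,\infty)$. It is integrable by (B). ∎

### A.2 Proof of Theorem 4.4

Put $d=p(p+1)/2\ge3$. For $\varepsilon T<1$, consider the compact convex set

$$\mathcal C_{\varepsilon,T}=\{I+x(e_pe_p^t+\varepsilon B):\ 0\le x\le T,\ B=B^t,\ B_{pp}=0,\ \operatorname{tr}B^2\le1\}.$$

Its volume element is proportional to $x^{d-1}\mathrm dx\,\mathrm dB$. Along its axis, the density (4.5) is $1/(1+x)$. Put $\omega=1/(1+x)$ and $l=V_{pp}\sim\chi_n^2$. As $\varepsilon\to0$, the Bayes estimator tends to $\operatorname{diag}(1,\dots,1,1/\bar\omega_T)$, where $\bar\omega_T$ is the mean of

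$$\rho(\omega)\propto\omega^{n/2-d}(1-\omega)^{d-1}e^{-l\omega/2}\tag{A.2}$$

on $[1/(1+T),1]$.

If $n\le2(d-1)=p^2+p-2$, then (A.2) is not integrable at zero. Hence $\bar\omega_T\to0$ as $T\to\infty$, and Fatou's lemma shows that the risks are unbounded.

Now let $n>2(d-1)$. Then $\bar\omega_T$ tends to the mean $\bar\omega$ of (A.2) on $(0,1)$. By Fatou's lemma, it suffices to show that

$$R_*=E[1/\bar\omega+\log\bar\omega-1]$$

exceeds the risk of $V/n$.

Put $m=l\bar\omega$. Integrating the derivative of $2\omega(1-\omega)\rho(\omega)$ gives

$$l\,E(\omega^2\mid l)=2(d-1)-n+(n+2)\bar\omega+m.\tag{A.3}$$

In particular, $\bar\omega\ge(n-2d+2)/(l+n+2)$, so $1/\bar\omega$ and $\log m$ are integrable. The density (A.2) is a gamma density multiplied by a nonincreasing function, so we also have $m\le n-2(d-1)$.

Multiplying (A.3) by $l$ shows that the one-dimensional form of (4.2), with $w_1=1$, holds with equality after $2(d-1)l$ is added to its right-hand side. In one dimension, (4.3) is also an equality. Repeating the calculation that led to (4.4), and integrating over $t$, we obtain

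$$R_*=\log n-E\log l+2(d-1)\,E\int_0^1\frac{t\,l}{\{tm+(1-t)n\}^2}\,\mathrm dt.$$

The upper bound on $m$ implies $\{tm+(1-t)n\}^{-2}\ge n^{-2}\{1+4t(d-1)/n\}$. We also use the standard digamma inequalities

$$\log(k-1)<E\log\chi_k^2<\log k-1/k\qquad(k\ge2).$$

These give

$$R_*>\frac dn+\frac{8(d-1)^2}{3n^2}.$$

On the other hand, $n>2p$, so the risk of $V/n$ is

$$\sum_{i=1}^p\{\log n-E\log\chi^2_{n-i+1}\}<-\sum_{i=1}^p\log\Big(1-\frac in\Big)\le\sum_{i=1}^p\Big(\frac in+\frac{i^2}{n^2}\Big)=\frac dn+\frac{d(2p+1)}{3n^2}.$$

Since $d(2p+1)\le2d^2\le8(d-1)^2$, this is smaller than $R_*$. ∎
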